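\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
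\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\Ph}{\boldsymbol{\Phi}}
\newcommand{\Ga}{\boldsymbol{\Gamma}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\Pib}{\boldsymbol{\Pi}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{Quantum Circuits of Polylogarithmic Size\\ for Karhunen--Lo\`eve Transforms of ARMA Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Karhunen--Lo\`eve transform (KLT) of an autoregressive source was recently factored into two half-order copies of itself and dense correction stages. For the Fourier transform, self-similarity of this kind leads to quantum circuits exponentially smaller than the FFT. We prove the same for the KLT. Call an orthogonal matrix an $\varepsilon$-KLT if it diagonalizes the covariance, with sorted eigenvalues, up to error $\varepsilon$ in operator norm. Every unit-variance ARMA source of order $p$ has, at every block length $N$, an $\varepsilon$-KLT that a quantum circuit implements to accuracy $\varepsilon$ with $\poly(p,\log N,\log(1/\varepsilon))$ gates. The circuit is constructed deterministically in polynomial time in the same parameters. It uses no oracle or quantum random-access memory, and the bound does not depend on pole positions or eigenvalue gaps. When distinct eigenvalues differ by more than $\varepsilon$, the matrix implemented is an exact KLT; this covers the AR(1) source. Polylogarithmic circuits for $\varepsilon$-KLTs also exist for fractional Gaussian noise and for ideal band-limited noise. For an arbitrary stationary source, $N\poly(\log(N/\varepsilon))$ gates suffice, and $\Omega(N/\log N)$ can be necessary when $\varepsilon\le1/(40N^2)$. The upper bounds follow from one theorem on real symmetric matrices built recursively by low-rank couplings. That theorem also gives exponential fast-forwarding of Hamiltonians such as the Fibonacci chain.
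\end{abstract}

\section{Introduction}

\subsection{What self-similarity is worth}

The Karhunen--Lo\`eve transform (KLT) expands a block of $N$ samples in the eigenvectors of its covariance matrix. Even for the first-order autoregressive (AR(1)) source, these eigenvectors are sinusoids at irregular frequencies~\cite{RayDriver}. Transform coding therefore settled on a substitute from the Fourier family, the discrete cosine transform~\cite{ANR}.

Reznik~\cite{Reznik} has reopened the question of whether the substitution was necessary. He showed that the AR(1) KLT of even order consists of a butterfly, two copies of the KLT of half order, and two orthogonal Cauchy matrices. The fast multipole method then gives $O(N\log N)$ operations at fixed accuracy. He later extended the recursion to AR($p$) sources~\cite{ReznikARp}. Factorizations through fixed cosine transforms appear in~\cite{ReznikSPIE,Thornton}, and structured eigensolvers treat general symmetric Toeplitz matrices in nearly linear time~\cite{Vogel,OuXia}.

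These operation counts do not use the most distinctive feature of Reznik's recursion, which is that its two half-order transforms are \emph{identical}. A classical algorithm has to run both. A quantum circuit, which holds the block in the amplitudes of $\log_2N$ qubits, runs them together for the price of one. This is how the FFT becomes the quantum Fourier transform~\cite{Coppersmith}, and it suggests a much more demanding comparison. Does the KLT also have circuits of size polynomial in $\log N$?

Such circuits are known for the Fourier transform of any order~\cite{Kitaev}, the cosine and sine transforms~\cite{KR}, and the Hermite transform~\cite{Hermite}, among others. In these cases the basis is explicit. General methods such as phase estimation and quantum principal component analysis~\cite{LMR} have cost polynomial in the inverse of the spectral resolution, hence in $N$. Exponentially finer resolution is equivalent to exponential fast-forwarding of a Hamiltonian~\cite{AA}. That is impossible for general sparse Hamiltonians given by oracles~\cite{BACS}, and is known for special classes~\cite{AA,GSS,Hermite}.

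The recursion alone does not settle the question. Its correction stages are dense. They are specified by about $N$ secular roots, which a small circuit cannot store. Beyond AR(1), eigenvalues can also coincide or nearly coincide, and then the Cauchy formulas degenerate. This paper overcomes all three obstacles.

\subsection{Contribution}

Let $\R$ be real symmetric, and let $\La$ be the diagonal matrix of its eigenvalues in decreasing order. We call a real orthogonal matrix $\W$ an \emph{$\varepsilon$-KLT} of $\R$ if
\begin{equation}
\|\W\R\W\tp-\La\|\le\varepsilon .
\label{eq:epsklt}
\end{equation}
Thus $\W$ is an exact KLT of a matrix that has the same eigenvalues as $\R$ and lies within $\varepsilon$ of it. Our costs are polynomial in $\log(1/\varepsilon)$, so $\varepsilon$ may be far smaller than the mean eigenvalue spacing.

The main result (Theorem~\ref{thm:arma}) is that every unit-variance autoregressive moving-average (ARMA) source of order $p$ has, at every length $N$, an $\varepsilon$-KLT implemented to accuracy $\varepsilon$ by
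\begin{equation}
\poly\bigl(p,\ \log N,\ \log(1/\varepsilon)\bigr)
\label{eq:headline}
\end{equation}
gates. One polynomial serves all sources, and the classical design time obeys a bound of the same form. If distinct eigenvalues differ by more than $\varepsilon$, then $\W$ is an exact KLT. In particular we obtain circuits for the transform factored in~\cite{Reznik} (Corollary~\ref{cor:ar1}). To our knowledge, no bound polylogarithmic in $N$ was known for ARMA sources.

The existence of polylogarithmic circuits extends to a class of non-rational spectra that includes the standard long-memory and band-limited models (Corollary~\ref{cor:polygon}). It does not extend to all stationary sources. For these, at small inverse-polynomial $\varepsilon$, the worst-case gate count is $N$ up to logarithmic factors (Theorem~\ref{thm:all} and Proposition~\ref{prop:lower}).

All the upper bounds come from Theorem~\ref{thm:main}, which diagonalizes real symmetric matrices assembled recursively by low-rank couplings. Its cost depends on the number of \emph{distinct} blocks, however often they are repeated. The proof replaces eigenvectors by narrow spectral bands. A recursion parallel to Reznik's attaches a band label to the state. Each of its correction stages is the identity plus a few block-diagonal matrices whose blocks have small Frobenius norm, and this makes the stage implementable. A second recursion chooses a basis inside each band. The circuit recomputes every constant at the moment it is needed.

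Several ingredients are borrowed. The matrix format is the hierarchically semiseparable one~\cite{CGP,MR}, with repeated blocks shared. Block encodings of hierarchical kernel matrices were introduced by Nguyen, Kiani, and Lloyd~\cite{NKL}; we use a dyadic splitting in the same spirit, along the spectral axis. Combining an eigenvalue measurement with a preparation of basis vectors is the plan of~\cite{Kitaev,Hermite}. The circuit tools are credited in Section~\ref{sec:tools}. The two recursions, which need neither an explicit spectrum nor gaps, are the new part.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:proj} computes spectral projectors. Sections~\ref{sec:label} and~\ref{sec:basis} give the two recursions. Section~\ref{sec:sources} applies them to stationary sources, and Section~\ref{sec:disc} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

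Matrices and vectors are set in boldface and indexed from $0$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A stationary source is real and has autocovariance $(r_k)$ with $r_0=1$. Its covariance matrix is $\R_N=[r_{|k-l|}]$. We assume $N\ge2$ and $0<\varepsilon<1/2$.

Circuits use Hadamard, $T$, and CNOT gates. A circuit \emph{implements} an isometry $\V$ to accuracy $\varepsilon$ if, up to a fixed global phase, it maps $\ket\psi\ket0$ to within $\varepsilon$ of $(\V\ket\psi)\ket0$ for every unit vector $\psi$ in the domain of $\V$. Here $\ket0$ stands for any number of ancillas. A unitary is a \emph{block encoding} of $\M$ if its block with all ancillas zero equals $\M$.

\subsection{Self-similar families}

A \emph{scheme} is a rooted directed acyclic graph with $g$ nodes and height $d$. Each node $v$ is either a leaf, of order $N_v=1$, or has an ordered pair of children $v',v''$ and order $N_v=N_{v'}+N_{v''}$. The two children may be the same node. The root has order $N\le2^d$, and $g<2^{d+1}$.

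Unfolding the scheme gives a binary tree with leaves $0,\dots,N-1$. Each copy of $v$ in this tree covers an interval of indices, called an \emph{occurrence} of $v$. Different occurrences of nodes of equal height are disjoint.

For any family of matrices indexed by the nodes, write $\wt\X_v=\X_{v'}\oplus\X_{v''}$. A family of $N_v\times N_v$ matrices $\X_v$ is \emph{self-similar of width $w$} if there are $N_v\times w$ \emph{interface matrices} $\E_v,\F_v$ such that, at each internal node,
\begin{equation}
\X_v=\wt\X_v+\wt\E_v\Cb_v\wt\F_v\tp,\qquad
\E_v=\wt\E_v\Th_v,\qquad \F_v=\wt\F_v\Ph_v .
\label{eq:family}
\end{equation}
The \emph{data} of the family are the $2w\times2w$ matrices $\Cb_v$, the $2w\times w$ matrices $\Th_v,\Ph_v$, and the values of $\X_v,\E_v,\F_v$ at the leaves. The family is \emph{real symmetric} if the data are real, $\F_v=\E_v$, and $\Cb_v=\Cb_v\tp$.

For example, consider a symmetric tridiagonal matrix. With the first and last coordinate vectors as interface, joining two such matrices by one off-diagonal pair of entries is an instance of~\eqref{eq:family} with $w=2$.

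Through Section~\ref{sec:basis} we fix a real symmetric family $(\Hb_v)$ of width $w$, whose data are bounded by $2^\tau$ with $\tau\ge1$. Its root matrix is $\Hb$. Put
\[
n=d+w+\tau+\lceil\log_2(1/\varepsilon)\rceil .
\]
By~\eqref{eq:family}, the matrices $\Hb_v$ and $\E_v$ have norm at most $2^{\poly(n)}$. A small change in the data changes them by at most $2^{\poly(n)}$ times as much. Scaling the family and $\varepsilon$ together changes $n$ only polynomially, so we assume $\|\Hb_v\|\le1/2$ for all $v$.

A function of $\poly(n)$-bit arguments is \emph{cheap} if, for each $L$, a Boolean circuit of size $g\poly(n+L)$ evaluates it to within $2^{-L}$. An isometry, or a block encoding of a matrix, is cheap if it is realized to accuracy $2^{-L}$ by that many quantum gates. Every such circuit below can be written down deterministically in time $\poly(g,n,L)$, given the data to $\poly(n+L)$ bits.

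\subsection{Circuit tools}
\label{sec:tools}

We need three known constructions. Each may be controlled by additional registers.

\emph{(i) Reversible computation}~\cite{Bennett,NC}. A cheap function can be evaluated in superposition, used, and erased. It can serve as the angle of a rotation of a qubit, or of a rotation in the plane of two computed basis states. A bijection between two sets of basis states that is cheap in both directions can be applied in place.

\emph{(ii) Frobenius encoding}~\cite{GR,KP}. Let $\Z$ be a real square matrix of order $2^{\poly(n)}$, with columns $\mathbf z_l$. Let $\alpha\ge\max(1,\|\Z\|_F)$ be a cheap constant. Suppose that
\begin{equation}
[\Z]_{kl},\qquad \sum_{i\le k}[\Z]_{il}^2,\qquad \sum_{j\le l}\|\mathbf z_j\|^2
\label{eq:masses}
\end{equation}
are cheap functions of $k$ and $l$. Then $\Z/\alpha$ has a cheap block encoding.

We recall the circuit. On input $\ket l$, prepare $\mathbf z_l/\|\mathbf z_l\|$ in an ancilla register and swap the two registers. Then, on the ancillas, undo a preparation of $\sum_l\alpha^{-1}\|\mathbf z_l\|\ket l$ plus a flagged remainder. Both states are prepared one bit at a time, with conditional probabilities read from the partial sums. Signs are inserted last. Additive accuracy in~\eqref{eq:masses} suffices. A conditional probability is poorly determined only on a branch of tiny mass, and polynomially many extra bits make the total mass of all such branches negligible.

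\emph{(iii) Sums and amplification}~\cite{BCCKS,GSLW}. Block encodings of $2^c$ matrices give a block encoding of their average, with one controlled use of each. For odd $m$, write
\[
\varphi_m(x)=\sin(m\arcsin x)=\sum_jc_jx^{2j+1}.
\]
This is a Chebyshev polynomial up to sign, and $\sum_j|c_j|\le3^m$. Using a block encoding of $\M$ or its inverse $m$ times, with reflections about the zero ancilla state in between, one obtains a block encoding of
\[
\varphi_m(\M)\triangleq\sum_jc_j\M(\M^*\M)^j .
\]

\section{Spectral projectors}
\label{sec:proj}

This section is classical. It shows that the spectral projectors of a self-similar family are again self-similar, to high accuracy, and that the sums needed in~\eqref{eq:masses} are cheap. The first two lemmas adapt standard semiseparable algebra~\cite{CGP,MR}. Lemma~\ref{lem:algebra} applies to any families whose widths are $\poly(n+L)$ and whose data are cheap and bounded by $2^{\poly(n+L)}$.

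\begin{lemma}[Products and partial sums]
\label{lem:algebra}
Linear combinations and products of two self-similar families on the same scheme are self-similar. The widths add, and the new data are cheap. For a real family, the quantities
\[
[\X_v]_{kl},\qquad\sum_{k\in K}[\X_v]_{kk},\qquad\sum_{k\in K}[\X_v]_{kl}^2
\]
are cheap functions of the node $v$, the indices, and the interval $K$.
\end{lemma}

\begin{proof}
One pass from the leaves to the root tabulates Gram matrices and traces, through recursions such as
\[
\F_v\tp\E_v=\Ph_v\tp(\wt\F_v\tp\wt\E_v)\Th_v,\qquad
\tr\X_v=\tr\wt\X_v+\tr(\Cb_v\wt\F_v\tp\wt\E_v).
\]
For a linear combination, concatenate the interfaces. For a product, number the families $1,2$ and omit the node. Then
\begin{align*}
\X_1\X_2-\wt\X_1\wt\X_2
&=\wt\E_1\Cb_1(\wt\X_2\tp\wt\F_1)\tp+(\wt\X_1\wt\E_2)\Cb_2\wt\F_2\tp
+\wt\E_1\Cb_1(\wt\F_1\tp\wt\E_2)\Cb_2\wt\F_2\tp,\\
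\X_1\E_2&=(\wt\X_1\wt\E_2)\Th_2+\wt\E_1\Cb_1(\wt\F_1\tp\wt\E_2)\Th_2,
\end{align*}
and there is a similar formula for $\X_2\tp\F_1$. Hence $(\E_1,\X_1\E_2)$ and $(\F_2,\X_2\tp\F_1)$ are interfaces for the product.

Now take two occurrences inside $v$, of nodes $u$ and $z$, that are equal or disjoint. Unrolling~\eqref{eq:family}, the corresponding submatrix of $\X_v$ is $\E_u\M\F_z\tp$, plus $\X_u$ if the occurrences are equal. The small matrix $\M$ is a sum over their common proper ancestors, and each term is a product of blocks of data along the two paths.

The interval $K$ splits into $O(d)$ occurrences. We may arrange that $l$, if it lies in $K$, is a piece by itself. The contribution of each piece is then read from the tables. This takes polynomially many table look-ups, each a Boolean circuit of size $g\poly(n+L)$.
\end{proof}

\begin{lemma}[Resolvents]
\label{lem:resolvent}
Suppose that $|\zeta|$ and $1/|\operatorname{Im}\zeta|$ are at most $2^{\poly(n+L)}$. Then $\operatorname{Re}(\Hb_v-\zeta\I)^{-1}$ is a real symmetric self-similar family of width $2w$. Its data are cheap and bounded by $2^{\poly(n+L)}$.
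\end{lemma}

\begin{proof}
Put $\G_v=(\Hb_v-\zeta\I)^{-1}$ and $\Ga_v=\E_v\tp\G_v\E_v$. The identity $\wt\G_v-\G_v=\wt\G_v\wt\E_v\Cb_v\wt\E_v\tp\G_v$ shows that the following inverse exists:
\begin{equation}
\Sb_v\triangleq(\I+\Cb_v\wt\Ga_v)^{-1}=\I-\Cb_v\wt\E_v\tp\G_v\wt\E_v .
\label{eq:S}
\end{equation}
The Woodbury formula gives
\begin{gather*}
\G_v=\wt\G_v-(\wt\G_v\wt\E_v)\,\Sb_v\Cb_v\,(\wt\G_v\wt\E_v)\tp,\\
\G_v\E_v=(\wt\G_v\wt\E_v)\Sb_v\Th_v,\qquad
\Ga_v=\Th_v\tp\wt\Ga_v\Sb_v\Th_v .
\end{gather*}
So $(\G_v)$ is self-similar, with interface $\G_v\E_v$ on both sides. The matrix $\Sb_v\Cb_v$ is symmetric by~\eqref{eq:S}. Separating the real and imaginary parts of the interface gives the stated family.

One pass computes all $\Sb_v$ and $\Ga_v$. Since $\|\G_v\|\le1/|\operatorname{Im}\zeta|$, every matrix in this pass, including the inverse~\eqref{eq:S}, has norm at most $2^{\poly(n+L)}$. Each of the $d$ levels therefore magnifies small errors by at most a factor of that form, and polynomial working precision suffices.
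\end{proof}

We pass from resolvents to projectors by the trapezoidal rule, as in sinc approximation~\cite{Stenger}.

\begin{lemma}[Rational step]
\label{lem:step}
For $0<\gamma<1/2$ and $L\ge1$ there is a function
\[
s(x)=\tfrac12+\sum_j a_j\operatorname{Re}\frac1{x-\mathrm i t_j}
\]
with $q=O(L(L+\log(1/\gamma)))$ terms and the following properties. It maps $\mathbb R$ into $[-2^{-L},1+2^{-L}]$. It is within $2^{-L}$ of the indicator of $x>0$ when $\gamma\le|x|\le1/\gamma$. The numbers $a_j,t_j$ are positive and explicit, and their logarithms are $O(L+\log(1/\gamma))$ in absolute value.
\end{lemma}

\begin{proof}
Take $t_j=e^{j\eta}$ and $a_j=\eta t_j/\pi$. For $x\ne0$, the $j$-th term is
\[
\operatorname{sign}(x)\,\frac{\eta}{2\pi}\operatorname{sech}(j\eta-\ln|x|).
\]
The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\xi/2)$. By Poisson summation, the sum over all integers $j$ is $\frac12\operatorname{sign}(x)+O(e^{-\pi^2/\eta})$. For a sufficiently large constant $c$, choose $\eta=1/(cL)$ and keep the terms with $|j\eta|\le\ln(1/\gamma)+cL$. On the stated range the omitted terms total $O(e^{-cL})$. The global bound holds because all terms have the sign of $x$.
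\end{proof}

Eigenvalues may be arbitrarily close to one another. We only need to keep them away from the band edges, and those are ours to choose. Let $B=2^\beta$ be the least power of two with $B\ge4/\varepsilon$.

\begin{lemma}[Band edges]
\label{lem:edges}
There are $\gamma\ge2^{-\poly(n)}$ and rationals $-1=\theta_0<\dots<\theta_B=1$ such that $\theta_{b+1}-\theta_b\le\varepsilon$ and every $\theta_b$ is at distance at least $\gamma$ from the spectrum of every $\Hb_v$. A Boolean circuit of size $g\poly(n)$ computes $\theta_b$ exactly from $b$.
\end{lemma}

\begin{proof}
Pool the eigenvalues of all the $\Hb_v$ into a multiset of at most $gN$ points. Put $t=\lfloor\log_2(gN)\rfloor+1$ and $\gamma=10^{-t}/B$. For $0<b<B$, start from the interval of length $2/B$ centered at $-1+2b/B$.

Suppose the current closed interval contains $m$ points. Divide it into ten equal parts at $x_0<\dots<x_{10}$, and compute the two soft counts
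\[
\sum_\lambda\bigl(s(\lambda-x_1)-s(\lambda-x_4)\bigr),\qquad
\sum_\lambda\bigl(s(\lambda-x_6)-s(\lambda-x_9)\bigr).
\]
They are combinations of traces of resolvents, which Lemmas~\ref{lem:algebra} and~\ref{lem:resolvent} tabulate for all nodes at once. Up to errors that we make smaller than $1/20$, the two counts add up to at most $m$. They also bound from above the numbers of points in $[x_2,x_3]$ and $[x_7,x_8]$, respectively. Keep the subinterval with the smaller count. It has at most $m/2+1/4$ points, hence at most $\lfloor m/2\rfloor$.

After $t$ rounds the interval contains no point and has length $2\gamma$. Let $\theta_b$ be its midpoint.
\end{proof}

We fix these edges and call $(\theta_b,\theta_{b+1})$ \emph{band $b$}. For an interval $I$ of band labels, let $\PP_{v,I}$ be the spectral projector of $\Hb_v$ for those bands. We write $\PP_{v,b}$ for a single band. Each $\PP_{v,I}$ is approximated by a difference of two matrices $s(\Hb_v-\theta\I)$, so the four lemmas give the following.

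\begin{corollary}[Computable projectors]
\label{cor:proj}
Given $I$, a Boolean circuit of size $g\poly(n+L)$ outputs rational data of a real symmetric self-similar family that is within $2^{-L}$ of $\PP_{v,I}$ at every node. Its width is $\poly(n+L)$. The quantities of Lemma~\ref{lem:algebra} are cheap for any fixed polynomial in matrices of the forms $\PP_{v,I}$ and $\wt\PP_{v,J}$.
\end{corollary}

Here $\wt\PP_{v,J}$ is handled by setting the coupling at the node $v$ to zero.

\section{The band-labeling recursion}
\label{sec:label}

Consider the isometries that attach a band label to a state, after and before the two halves of a node are coupled:
\begin{equation}
\V_v=\sum_b\ket b\otimes\PP_{v,b},\qquad
\wt\V_v=\sum_b\ket b\otimes\wt\PP_{v,b}.
\label{eq:V}
\end{equation}
The second applies $\V_{v'}$ and $\V_{v''}$ on the two halves. We seek a correction stage that turns $\wt\V_v$ into $\V_v$. It must not call the circuits for the children again, since repeated calls would multiply the cost at every level.

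We omit the subscript $v$ from the projectors. The first step is to show that coupling moves them very little in Frobenius norm.

\begin{lemma}[Leakage across an edge]
\label{lem:leak}
There is an integer $\kappa=\poly(n)$ such that, at every internal node,
\[
\|\PP_b-\wt\PP_b\|_F\le2\kappa,\qquad\|\PP_I\wt\PP_J\|_F\le\kappa
\]
for every band $b$ and all disjoint intervals $I,J$ of bands.
\end{lemma}

\begin{proof}
Let $\Pib$ and $\wt\Pib$ be the spectral projectors of $\Hb_v$ and $\wt\Hb_v$ above an edge $\theta$. Use Lemma~\ref{lem:step} with $L=d+1$. Then $\Pib-\wt\Pib$ is within $2^{-d}$ of $s(\Hb_v-\theta\I)-s(\wt\Hb_v-\theta\I)$. This matrix has rank at most $4wq$, because each difference of resolvents has rank at most $2w$.

All singular values of a difference of orthogonal projectors are at most $1$. Here all but $4wq$ of them are at most $2^{-d}$. Therefore $\|\Pib-\wt\Pib\|_F^2\le4wq+1$, and we take $\kappa=\lceil\sqrt{4wq+1}\,\rceil$.

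A band has two edges, which gives the first bound. For an edge separating $I$ from $J$ we have $\PP_I\wt\PP_J=\pm\PP_I(\Pib-\wt\Pib)\wt\PP_J$, which gives the second.
\end{proof}

The obvious correction is $\V_v\wt\V_v\tp$. However, its diagonal blocks $\PP_b\wt\PP_b$ have large Frobenius norm when a band holds many eigenvalues. We complete these blocks to Kato's intertwiner of two projectors~\cite{Kato}, and define
\begin{equation}
\Q_v\triangleq\sum_{a,b}\ket a\bra b\otimes\PP_a\wt\PP_b
+\sum_b\ket b\bra b\otimes(\I-\PP_b)(\I-\wt\PP_b).
\label{eq:Q}
\end{equation}

\begin{lemma}[Structure of the correction]
\label{lem:Q}
We have
\begin{equation}
\Q_v\wt\V_v=\V_v,\qquad\Q_v\tp\V_v=\wt\V_v .
\label{eq:intertwine}
\end{equation}
Moreover, $\Q_v=\I+\Z_0+\dots+\Z_\beta$, where $\Z_\ell$ is block diagonal with respect to the leading $\beta-\ell$ bits of the label. Each block has Frobenius norm at most $2\kappa$, and its quantities~\eqref{eq:masses} are cheap.
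\end{lemma}

\begin{proof}
The first sum in~\eqref{eq:Q} is $\V_v\wt\V_v\tp$. The second annihilates the range of $\wt\V_v$, and its transpose annihilates the range of $\V_v$. This proves~\eqref{eq:intertwine}.

Let $\Z_0$ be the part of $\Q_v-\I$ that is diagonal in the label. Its blocks are
\[
\PP_b\wt\PP_b+(\I-\PP_b)(\I-\wt\PP_b)-\I=(\PP_b-\wt\PP_b)(2\wt\PP_b-\I).
\]
The last factor is orthogonal, so Lemma~\ref{lem:leak} bounds the norm. Corollary~\ref{cor:proj}, applied to the block and to its Gram matrix, supplies~\eqref{eq:masses}.

For $\ell\ge1$, let $\Z_\ell$ collect the terms in which $a$ and $b$ have a longest common prefix of exactly $\beta-\ell$ bits. A block of $\Z_\ell$ couples the two halves $I_0,I_1$ of a dyadic interval of labels. Projectors of different bands are orthogonal, so for any intervals $I,J$,
\begin{equation}
\sum_{a\in I}\sum_{b\in J}\|\PP_a\wt\PP_b\|_F^2=\|\PP_I\wt\PP_J\|_F^2=\tr(\PP_I\wt\PP_J).
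\label{eq:additive}
\end{equation}
Hence the squared Frobenius norm of the block is at most $2\kappa^2$.

Order rows and columns first by label and then by position. Within each half, an initial segment consists of an interval of complete bands, followed by an interval $K$ of positions in one further band. Fix a column $(b,l)$ with $b\in I_0$. Complete bands $I\subseteq I_1$ and a partial band $a\in I_1$ contribute to its partial sum, respectively,
\[
\sum_k[\PP_I\wt\PP_b]_{kl}^2\qquad\text{and}\qquad\sum_{k\in K}[\PP_a\wt\PP_b]_{kl}^2 .
\]
For the sums of squared column norms, complete bands $J\subseteq I_0$ and a partial band $b\in I_0$ contribute
\[
\tr(\PP_{I_1}\wt\PP_J)\qquad\text{and}\qquad\sum_{l\in K}[\wt\PP_b\PP_{I_1}\wt\PP_b]_{ll}.
\]
The same formulas hold with the halves exchanged. These sums and the individual entries are cheap by Corollary~\ref{cor:proj}.
\end{proof}

\begin{theorem}[Band labeling]
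\label{thm:label}
The isometry $\V$ of~\eqref{eq:V} at the root is cheap.
\end{theorem}

\begin{proof}
We first build one correction stage, with the node $v$ held in a control register. Extend $\Q_v$ by the identity to unused values of the position register.

Let $2^c$ be the least power of two with $2^c\ge\beta+2$. Choose an odd $m=O(2^c\kappa)$ such that
\[
\alpha\triangleq\frac1{\sin(\pi/(2m))}\ge2^{c+1}\kappa .
\]
By Lemma~\ref{lem:Q} and tool (ii), controlled on the leading label bits, each $2^c\Z_\ell/\alpha$ has a cheap block encoding. So do $2^c\I/\alpha$ and the zero matrix. Averaging gives a cheap block encoding of $\Q_v/\alpha$.

By~\eqref{eq:intertwine}, $\Q_v\tp\Q_v\wt\V_v=\wt\V_v$. Consequently
\[
\varphi_m(\Q_v/\alpha)\,\wt\V_v=\varphi_m(1/\alpha)\,\Q_v\wt\V_v=\V_v .
\]
Tool (iii) thus maps $\wt\V_v\psi$ to $\V_v\psi$. The ancillas return to zero, because this output already has full norm.

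An error $\delta$ in the block encoding changes $\varphi_m$ by at most $m3^m\delta$. It changes the whole output state, ancillas included, by $O(\sqrt{m3^m\delta})$. Since $m=\poly(n)$ does not depend on $\delta$, polynomial precision suffices.

Now assemble the stages. At height $0$, write into the label register the band of the scalar $\Hb_v$ at the leaf holding the current index. Then treat the heights $t=1,\dots,d$ in turn. From the index, compute whether it lies in an occurrence of a node of height $t$. If so, compute that node and the start of the occurrence, subtract the start, apply the correction stage, and add the start back. The ideal stage keeps the index in the same occurrence, so the auxiliary values can be erased.

By induction, after height $t$ the circuit has applied $\V_v$ on every maximal occurrence of height at most $t$. The circuit has $d$ correction stages in all, and their errors add.
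\end{proof}

\section{The basis recursion}
\label{sec:basis}

After $\V$, the position register holds a vector in the range of $\PP_b$. It remains to rotate that range onto coordinate axes. Its dimension may be exponentially large. The point is that, at each node, only a few of its directions can interact with the rest of the matrix, and all the others can be set aside permanently. This is a form of the deflation used in divide-and-conquer eigensolvers~\cite{OuXia}.

\begin{lemma}[A basis for each band]
\label{lem:basis}
There are orthogonal matrices $\U_b$ and diagonal matrices $\Db_b$ with entries in $\{0,1\}$ such that, at the root,
\[
\|\U_b\PP_b\U_b\tp-\Db_b\|\le\varepsilon/8 .
\]
The unitary $\sum_b\ket b\bra b\otimes\U_b$ and the sums $\sum_{i\le k}[\Db_b]_{ii}$ are cheap.
\end{lemma}

\begin{proof}
Fix $b$, and put $\delta=2^{-d-5}\varepsilon$. Corollary~\ref{cor:proj} gives a real symmetric family $(\X_v)$ of width $w'=\poly(n)$, with $\|\X_v-\PP_{v,b}\|\le\delta$. In this proof $\E_v$ and $\Cb_v$ refer to that family.

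For each node we construct an orthogonal $\U_v$, a diagonal projector $\Db_v$, and a set $S_v$ of at most $2w'$ coordinates. If $v$ has height $t$, they satisfy
\begin{equation}
\|\U_v\X_v\U_v\tp-\Db_v\|\le(2^{t+1}-1)\delta,\qquad
\U_v\E_v\ \text{vanishes outside the rows }S_v .
\label{eq:invariant}
\end{equation}
At a leaf, take $\U_v=1$ and $S_v=\{0\}$, and round $\X_v$ to get $\Db_v$.

At an internal node, let $e$ be the larger of the children's errors. Let $S$ be the union of their two sets, the second shifted by $N_{v'}$. The matrix
\[
\Y=\wt\Db_v+(\wt\U_v\wt\E_v)\Cb_v(\wt\U_v\wt\E_v)\tp
\]
is within $e$ of $\wt\U_v\X_v\wt\U_v\tp$. Its eigenvalues are therefore within $e+\delta$ of $\{0,1\}$. It also equals $\wt\Db_v$ outside $S\times S$.

Diagonalize the $S\times S$ block of $\Y$ and round its eigenvalues. This defines $\Db_v$ and divides $S$ into two groups, with values $0$ and $1$. Within each group, apply a QR reduction to the transformed interface, which has $w'$ columns. At most $w'$ nonzero rows remain in each group, and these rows form $S_v$. The reductions commute with $\Db_v$.

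Let $\Ob_v$ be the product of these orthogonal operations on $S$, and set $\U_v=\Ob_v\wt\U_v$. The new error is at most $2e+\delta$, which proves~\eqref{eq:invariant}.

Only matrices with at most $4w'$ rows are stored, so the construction is one cheap pass over the scheme. In finite precision, use Jacobi rotations with largest pivots for the diagonalization and Givens rotations for QR. Both reach a residual $\delta'$ with $\poly(n,\log(1/\delta'))$ rotations, whatever the eigenvalue gaps. Define $\Ob_v$ as the exact product of the rotations through the computed angles, so that it is exactly orthogonal, and discard the residuals. They propagate through~\eqref{eq:family} and the rounding step with total magnification $2^{\poly(n)}$, independent of $\delta'$. A choice $\delta'=2^{-\poly(n)}$ therefore gives, at the root,
\[
\|\U\PP_b\U\tp-\Db\|\le2^{d+2}\delta=\varepsilon/8 .
\]

To apply $\U$, compute the lists of rotations from $b$. Go through the heights as in Theorem~\ref{thm:label}, applying $\Ob_v$ on each occurrence by tool (i), and then erase the lists. Finally, $\Db_v-\wt\Db_v$ is supported on the known set $S$. So one pass tabulates all $\tr\Db_v$, and a descent along one path gives any partial trace.
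\end{proof}

\begin{theorem}[Diagonalization of self-similar matrices]
\label{thm:main}
Let $\Hb$ be the root matrix of a real symmetric self-similar family with $g$ nodes, height $d$, width $w$, and data bounded by $2^\tau$. Then $\Hb$ has an $\varepsilon$-KLT $\W$ that is implemented to accuracy $\varepsilon$ by
\[
g\cdot\poly\bigl(d,w,\tau,\log(1/\varepsilon)\bigr)
\]
gates. The circuit is constructed deterministically from the data, in time polynomial in $g,d,w,\tau$ and $\log(1/\varepsilon)$. If distinct eigenvalues of $\Hb$ differ by more than $\varepsilon$, then $\W\Hb\W\tp=\La$ exactly.
\end{theorem}

\begin{proof}
Put $\Pib=\U_b\PP_b\U_b\tp$. The matrix
\[
\M=\Db_b\Pib+(\I-\Db_b)(\I-\Pib)=\I+(\Db_b-\Pib)(2\Pib-\I)
\]
is within $\varepsilon/8$ of $\I$ and satisfies $\M\Pib=\Db_b\M$. Hence $\M\tp\M$ commutes with $\Pib$. The orthogonal polar factor of $\M$ therefore conjugates $\Pib$ to $\Db_b$, and it is within $\varepsilon/4$ of $\I$. We obtain an orthogonal matrix $\widehat\U_b$ with
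\[
\widehat\U_b\PP_b\widehat\U_b\tp=\Db_b,\qquad\|\widehat\U_b-\U_b\|\le\varepsilon/4 .
\]

Call $(b,k)$ \emph{marked} if $[\Db_b]_{kk}=1$. Band $b$ has $\operatorname{rank}\PP_b$ marked pairs, so there are $N$ in all. Number them by decreasing $b$, and within a band by increasing $k$. Let the row of $\W$ that bears the number of $(b,k)$ be row $k$ of $\widehat\U_b$.

The rows belonging to band $b$ form an orthonormal basis of the range of $\PP_b$. Thus $\W$ is orthogonal and $\W\Hb\W\tp$ is block diagonal. Each block, and the matching block of $\La$, has its spectrum in one interval of length at most $\varepsilon$. This proves~\eqref{eq:epsklt}. If no band contains two distinct eigenvalues, the blocks are scalar and equal those of $\La$.

The number of a marked pair $(b,k)$ is
\[
\tr\sum_{a>b}\PP_a+\sum_{i<k}[\Db_b]_{ii}.
\]
This integer is cheap by Corollary~\ref{cor:proj} and Lemma~\ref{lem:basis}. Binary search recovers the pair from its number.

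The circuit applies $\V$, then $\U_b$ controlled on $b$, and then replaces the pair by its number. With exact stages, and with $\widehat\U_b$ in place of $\U_b$, it would apply $\W$. Implementing the first two stages to accuracy $\varepsilon/4$ each gives a total error below $\varepsilon$.
\end{proof}

\begin{corollary}[Fast-forwarding]
\label{cor:ff}
For $\Hb$ as in Theorem~\ref{thm:main}, the evolution $e^{-\mathrm it\Hb}$ is implemented to accuracy $\varepsilon$ by $g\poly(d,w,\tau,\log(2+|t|),\log(1/\varepsilon))$ gates.
\end{corollary}

\begin{proof}
Use bands of length at most $\varepsilon/(2+2|t|)$, in the original scale of $\Hb$. Apply $\V$, multiply by $e^{-\mathrm it\theta_b}$, and undo $\V$.
\end{proof}

\begin{remark}[Aperiodic chains]
Consider a tridiagonal matrix with constant off-diagonal entries, whose diagonal follows a Fibonacci word $f_m=f_{m-1}f_{m-2}$ in two fixed values. It is self-similar with $w=2$ and $g,d=O(\log N)$. So the Fibonacci chain on $N$ sites has an $\varepsilon$-KLT, and can be evolved for time $t$, with a number of gates polylogarithmic in $N$, $t$, and $1/\varepsilon$. The same argument applies to the $m$-th iterate of any fixed substitution, with cost polynomial in $m$.
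\end{remark}

\section{Stationary sources and their complexity}
\label{sec:sources}

\subsection{Rational spectra}

By an ARMA source of order $p$ we mean one whose autoregressive and moving-average orders are both at most $p$. The Yule--Walker equations give
\begin{equation}
r_{k+p}+a_1r_{k+p-1}+\dots+a_pr_k=0\qquad(k\ge1),
\label{eq:rec}
\end{equation}
with all characteristic roots in the unit disk. The source is specified by $a_1,\dots,a_p$ and $r_1,\dots,r_p$.

\begin{theorem}[Quantum KLT of ARMA sources]
\label{thm:arma}
Let $(r_k)$ be a real sequence with $|r_k|\le1$ that satisfies~\eqref{eq:rec}, with real coefficients and characteristic roots in the closed unit disk. For every $N$, the matrix $\R_N$ has an $\varepsilon$-KLT implemented to accuracy $\varepsilon$ by $\poly(p,\log N,\log(1/\varepsilon))$ gates. The circuit is constructed deterministically within a bound of the same form, from that many bits of the parameters. If distinct eigenvalues of $\R_N$ differ by more than $\varepsilon$, this $\varepsilon$-KLT is an exact KLT.
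\end{theorem}

\begin{proof}
Write $r_k=\mathbf c\tp\A^{k-1}\mathbf b$ for $k\ge1$. Here $\A$ is the companion matrix of~\eqref{eq:rec}, $\mathbf b=(r_1,\dots,r_p)\tp$, and $\mathbf c$ is the first coordinate vector. The condition on the roots gives $|a_i|\le2^p$.

A Schur form of $\A$ is a diagonal contraction plus a strictly triangular matrix. In the expansion of its $k$-th power, every term with $p$ or more triangular factors vanishes. Hence, for $k\le N$,
\[
\|\A^k\|\le\sum_{i<p}\binom ki\|\A\|_F^i\le2^\tau,\qquad\tau=O(p(p+\log N)).
\]
Repeated squaring with polynomial precision therefore computes these powers.

Take as nodes the lengths reached from $N$ by splitting $M$ into $M'=\lfloor M/2\rfloor$ and $M''=\lceil M/2\rceil$. At most two lengths occur at each depth, so $g,d=O(\log N)$. Attach to the node $M$ the matrix $\R_M$ and the interface whose $k$-th row is
\[
\bigl(\mathbf c\tp\A^k,\ (\A^{M-1-k}\mathbf b)\tp\bigr).
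\]
The diagonal blocks of $\R_M$ are $\R_{M'}$ and $\R_{M''}$. Entry $(k,l)$ of its lower-left block is
\[
r_{M'+k-l}=(\mathbf c\tp\A^k)(\A^{M'-1-l}\mathbf b).
\]
So $\Cb_M$ has two symmetrically placed identity blocks and is otherwise zero. The nonzero blocks of $\Th_M$ are identities, $\A^{M'}$, and $(\A^{M''})\tp$. The family is real symmetric of width $2p$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{corollary}[The exact AR(1) transform]
\label{cor:ar1}
For $0<\rho<1$, the exact KLT of $[\rho^{|k-l|}]$, with a suitable choice of row signs, is implemented to accuracy $\varepsilon$ by a number of gates polynomial in $\log\bigl(N/(\varepsilon\rho(1-\rho))\bigr)$.
\end{corollary}

\begin{proof}
By~\cite[Proposition~2.1]{Reznik}, the eigenvalues are $\lambda_m=(1-\rho^2)/(1-2\rho\cos\omega_m+\rho^2)$, where
\[
(N+1)\omega_m+2\arg(1-\rho e^{-\mathrm i\omega_m})=m\pi,\qquad m=1,\dots,N.
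\]
As a function on $[0,\pi]$, the left side increases from $0$ to $(N+1)\pi$. Its slope is at most $N+1+2\rho/(1-\rho)\le(N+1)/(1-\rho)$. The points $0,\omega_1,\dots,\omega_N,\pi$ are therefore at least $\pi(1-\rho)/(N+1)$ apart. It follows that
\[
\cos\omega_m-\cos\omega_{m+1}\ge\frac{4(1-\rho)^2}{(N+1)^2},\qquad
\lambda_m-\lambda_{m+1}\ge\frac{\rho(1-\rho)^3}{(N+1)^2}.
\]
Apply Theorem~\ref{thm:arma} with an accuracy below both this gap and $\varepsilon$.
\end{proof}

\subsection{Long-memory and band-limited spectra}

The bound~\eqref{eq:headline} is uniform in the poles, so it survives approximation by sums of exponentials (cf.~\cite{BM}). We use the following consequence of Weyl's inequality: an $\varepsilon$-KLT of a symmetric matrix within $\varepsilon$ of $\R$ is a $3\varepsilon$-KLT of $\R$.

\begin{corollary}[Non-rational spectra]
\label{cor:polygon}
Suppose that
\begin{equation}
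r_k=\int z^{k-1}\,d\mu(z)\qquad(k\ge1),
\label{eq:moments}
\end{equation}
where $\mu$ is a finite complex measure on a convex polygon, or a segment, contained in the closed unit disk. Then $\R_N$ has an $\varepsilon$-KLT implemented to accuracy $\varepsilon$ by $\poly(\log(N/\varepsilon))$ gates. The constants depend only on the polygon and on the total variation of $\mu$.
\end{corollary}

\begin{proof}
Write a point of the polygon as a convex combination $z=\sum t_iz_i$ of the vertices. Then
\[
1-|z|^2\ge\sum_{i<j}t_it_j|z_i-z_j|^2 .
\]
Keeping the terms that involve the largest $t_i$ shows that $1-|z|$ is at least a constant times the distance from $z$ to the nearest vertex.

Remove disks of radius $2^{-L}$ about the vertices. The rest of the polygon is covered by $O(L)$ disks of the form $|z-a|\le(1-|a|)/2$, boundedly many for each dyadic range of that distance. Assign each point of the polygon to one disk containing it.

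Near a vertex, replace $z$ by the vertex. For $k\le N$ this changes $z^{k-1}$ by at most $N2^{-L}$. On each other disk, replace $z^{k-1}$ by its Taylor polynomial of degree less than $L$ at $a$. Since $|z^{k-1}|\le1$ on the unit disk, Cauchy's estimate bounds the error by $2^{1-L}$.

As sequences in $k$, these Taylor coefficients satisfy the recurrence with characteristic polynomial $(x-a)^L$. Integrating and taking real parts gives a sequence bounded by three times the total variation of $\mu$. It satisfies a real recurrence of order $O(L^2)$, with roots in the closed unit disk. For a suitable $L=O(\log(N/\varepsilon))$, its Toeplitz matrix is within $\varepsilon/3$ of $\R_N$. Rescale and apply Theorem~\ref{thm:arma}.
\end{proof}

\begin{remark}[Examples]
Every mixture of AR(1) covariances has the form~\eqref{eq:moments} on $[-1,1]$. For ideal low-pass noise, $r_k$ is proportional to $\int z^{k-1}dz$ over an arc of the unit circle, and the arc can be replaced by its chord. For fractionally differenced noise with parameter $0<|\nu|<1/2$, $r_k$ is proportional to $\int_0^1x^{k+\nu-1}(1-x)^{-2\nu}dx$. For fractional Gaussian noise with Hurst index $h\in(0,1)$,
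\[
r_k=h(2h-1)\int_{-1}^1(1-|u|)(k+u)^{2h-2}\,du\qquad(k\ge1).
\]
Writing the negative power as a Laplace integral gives~\eqref{eq:moments} on $[0,1]$, with total variation $|r_1|$.
\end{remark}

\subsection{Arbitrary spectra}

A general covariance need not be self-similar with small width in the time domain. In a trigonometric basis, however, its off-diagonal blocks have small numerical rank~\cite{MRT,BKW}. We include the short argument.

\begin{theorem}[Every stationary source]
\label{thm:all}
For every unit-variance stationary source, $\R_N$ has an $\varepsilon$-KLT implemented to accuracy $\varepsilon$ by $N\poly(\log(N/\varepsilon))$ gates.
\end{theorem}

\begin{proof}
Let $\Y$ have ones next to the diagonal and zeros elsewhere. The commutator $[\Y,\R_N]$ is supported on the first and last rows and columns, so its rank is at most $4$. The DST-I matrix $\Sb$ diagonalizes $\Y$, with decreasing eigenvalues $2\cos(k\pi/(N+1))$ separated by $\Omega(N^{-2})$.

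Let $\theta$ lie midway between two consecutive eigenvalues, and use Lemma~\ref{lem:step} with $\gamma$ of order $N^{-2}$. A resolvent $\G$ of $\Y$ satisfies $[\G,\R_N]=-\G[\Y,\R_N]\G$. Hence $[s(\Y-\theta\I),\R_N]$ has rank at most $8q$. In the sine basis, $s(\Y-\theta\I)$ is within $2^{-L}$ of the projector onto an initial segment of coordinates. Since $\|\R_N\|\le N$, every contiguous block of $\Sb\R_N\Sb\tp$ above the diagonal is within $2N2^{-L}$ of a matrix of rank at most $8q$.

Take a balanced binary tree with $g=2N-1$ nodes and height $d=\lceil\log_2N\rceil$. At each node, replace the block between the two children by its truncated singular value decomposition of rank at most $8q$, keeping the matrix symmetric. The total error is at most $2dN2^{-L}$, which is below $\varepsilon/3$ for a suitable $L=O(\log(N/\varepsilon))$.

As the interface of a node, take the restrictions to its interval of the singular vectors retained at its proper ancestors. This gives a real symmetric self-similar family of width $8qd$, with data bounded by $N$. Apply Theorem~\ref{thm:main} with accuracy $\varepsilon/3$, and compose the result with $\Sb$.

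The matrix $\Sb$ itself needs only $\poly(\log(N/\varepsilon))$ gates. Up to a global phase, it is the Fourier transform modulo $2N+2$ restricted to the states $(\ket k-\ket{-k})/\sqrt2$, $1\le k\le N$~\cite{KR,Kitaev}.
\end{proof}

The last result shows that~\eqref{eq:headline} must grow polynomially with $p$, and that Theorem~\ref{thm:all} is optimal up to logarithmic factors.

\begin{proposition}[Lower bound]
\label{prop:lower}
Let $2\le p<N/2$ and $\varepsilon<1/(160p^2)$. There is a moving-average source of order $p$ such that the size $S$ of any circuit implementing an $\varepsilon$-KLT of $\R_N$ to accuracy $\varepsilon$ satisfies $S\log(S+\log N)=\Omega(p)$. In particular, for $\varepsilon\le1/(40N^2)$, some stationary source requires $\Omega(N/\log N)$ gates.
\end{proposition}

\begin{proof}
Take $r_1=1/(2p)$, $r_k=\pm1/(2p)$ for $2\le k\le p$, and $r_k=0$ for $k>p$. The spectral density lies in $[0,2]$. So these are $2^{p-1}$ moving-average sources, each with $\|\R_N\|\le2$.

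Let $\R,\R'$ be the covariances of two of them, and let $\X=\R\R'-\R'\R$. The Toeplitz sums telescope, and for $1\le j\le p$ they give
\[
[\X]_{1,j}-[\X]_{0,j-1}=r_1r'_j-r'_1r_j .
\]
Choosing $j$ with $r_j\ne r'_j$ shows that $\|\X\|\ge1/(4p^2)$.

Suppose one circuit served both sources, with $\varepsilon$-KLTs $\W$ and $\W'$. These agree within $2\varepsilon$ up to a phase. Then $\W\R\W\tp$ and $\W\R'\W\tp$ are within $\varepsilon$ and $9\varepsilon$, respectively, of diagonal matrices of norm at most $2$. This gives $\|\X\|\le40\varepsilon$, a contradiction.

The $2^{p-1}$ sources therefore need different circuits. Up to renaming ancillas, there are only $(S+\log N)^{O(S)}$ circuits with at most $S$ gates. For the last claim, take $p=\lfloor(N-1)/2\rfloor$.
\end{proof}

\section{Discussion and conclusions}
\label{sec:disc}

Reznik's factorization put the AR(1) KLT on the same footing as the FFT at fixed accuracy. The results above carry that comparison to the quantum Fourier transform, and to all ARMA sources. Replacing the KLT by a fixed sinusoidal basis can save at most a polynomial in $p$, $\log N$, and $\log(1/\varepsilon)$. An explicit spectrum turns out to be unnecessary. It is enough that the matrix be built from few distinct blocks by low-rank couplings.

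Three limitations should be stated. First, like the quantum Fourier transform, these circuits act on amplitudes, so they do not speed up the coding of classically stored samples. Second, we have not optimized the polynomials, and the construction makes no claim to practical constants. Third, inside a cluster of eigenvalues narrower than $\varepsilon$, the circuit selects some orthonormal basis and need not resolve the individual eigenvectors. For band-limited noise, for instance, it need not produce the individual Slepian sequences.

Two questions remain. One is the smallest possible exponent of $\log N$ for a fixed ARMA source. The other concerns non-separable Gauss--Markov fields in two dimensions. Their blocks repeat just as in one dimension, but the interfaces have width about $\sqrt N$, so Theorem~\ref{thm:main} gives no polylogarithmic bound.

\end{document}
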